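# Two-Step Newton-Type Methods for the Absolute Value Heat Equation Have Worst-Case Order 2, 1+√3 or 3 at Regular Zero Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Iqbal, Arif and Khan solve $Ax-|x|=b$ with a generalized Newton predictor and a trapezoidal corrector. We determine the order of this method, and of its analogue for every finite quadrature rule, uniformly in the mesh for one implicit Euler step of $r_t=\Delta r+|r|$. The domain is an interval or a torus of any dimension, the time step is fixed and below an explicit bound, and the solution has nonzero gradient on its zero set. The worst-case R-order is $2$, $1+\sqrt3$ or $3$, according to three explicit moments of the rule. The trapezoidal method has order three, and no choice of nodes gives more. Some rules of order three for smooth equations have order $1+\sqrt3$.

## 1. Introduction

The subject of this paper is the system of absolute value equations

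$$Ax-|x|=b,\tag{1}$$

where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $|x|$ is taken componentwise. Mangasarian [1] introduced the generalized Newton method for (1). Shi et al. [2] added a corrector that averages the generalized Jacobian by a three-point trapezoidal rule. They established linear convergence for $\|A^{-1}\|<1/13$, tested the method on the heat equation $r_t=\Delta r+|r|$ on an interval, and proposed using more nodes. A five-point corrector appears in [3].

For smooth equations, a quadrature corrector raises the order from two to three as soon as the rule is exact for linear functions [4, 5]. In (1) the integrand is a step function, so that argument fails. Moreover, a single system is typically solved in finitely many steps (see [6] for the predictor), and then it has no meaningful order. The heat equation, however, gives a family of systems of growing size. This raises the following question: *does the corrector raise the order uniformly over this family, and how does the order depend on the rule?*

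The closest results concern semismooth Newton methods in function spaces. Ulbrich [7] and Schiela [8] derive superlinear rates from the measure of the set on which the solution is near the kink. Our quadratic estimate (8) uses their idea. Hintermüller and Ulbrich [9] prove mesh independence of linear rates. D. Wachsmuth and G. Wachsmuth [10] show that the sign function is continuously differentiable into a dual Sobolev space at functions with a regular zero set, and deduce superlinear convergence. We know of no earlier mesh-uniform result of order above two for a quadrature corrector applied to (1).

In this paper, we answer the question for all rules with finitely many real nodes and real weights summing to one. Under Assumption A below, Theorem 1 gives convergence from any initial vector with the order $p\in\{2,1+\sqrt3,3\}$ defined in (3). Consequently, $\log_p\log n+O(1)$ iterations reach any fixed power of the mesh size. Theorem 2 shows that $p$ cannot be increased for any rule.

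The gain comes from cancellation in space. At individual points the quadrature error is as large as the current error, but it lies in a thin layer across which its integral nearly vanishes. When the rule has a node beyond the predictor, this layer can tilt the next iterate at the zero set. That tilt causes the order $1+\sqrt3$.

We write $S(x)=\operatorname{diag}(\operatorname{sign}x)$, with $\operatorname{sign}0=0$. From now on, $\|\cdot\|$ is the supremum norm.

## 2. The Method

Put $H(x)=Ax-|x|-b$. A *rule* consists of finitely many real nodes $t_j$ and real weights $w_j$ with $\sum w_j=1$. The corresponding method is

$$\begin{aligned}
y^k&=(A-S(x^k))^{-1}b,\qquad D^k=\sum_jw_jS\big(x^k+t_j(y^k-x^k)\big),\\
x^{k+1}&=x^k-(A-D^k)^{-1}H(x^k)=(A-D^k)^{-1}\big(|x^k|-D^kx^k+b\big).
\end{aligned}\tag{2}$$

The method of [2] has nodes $0,\frac12,1$ and weights $\frac14,\frac12,\frac14$. The single node $t=0$ gives $x^{k+1}=y^k$, which is the generalized Newton method.

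Let $\tau_j=1-t_j$, $W=\sum|w_j|$ and $T=\max(1,\max_j|\tau_j|)$. Define

$$\alpha=\frac12-\sum_jw_j\tau_j,\qquad \beta=\frac13-\sum_jw_j\tau_j^2,\qquad \gamma=\sum_{t_j>1}w_j(t_j-1),$$

$$p=\begin{cases}2,&\alpha\ne0,\\ 1+\sqrt3,&\alpha=0,\ \beta\gamma\ne0,\\ 3,&\alpha=0,\ \beta\gamma=0.\end{cases}\tag{3}$$

Let $\Omega$ be either the interval $(0,1)$ with zero boundary values, as in [2], or the torus $\mathbb R^d/\mathbb Z^d$. An implicit Euler step of length $1/a$ for $r_t=\Delta r+|r|$ is

$$Lu-|u|=B,\qquad L=-\Delta+a,\tag{4}$$

where $B$ is $a$ times the previous state. For $a>1$ and Lipschitz $B$, the contraction principle gives a unique solution $u$. It belongs to $C^{2,1/2}(\overline\Omega)$ by the Schauder estimates [11].

**Assumption A.** We have $a>2W+1$, the function $B$ is Lipschitz, and $\nabla u\neq0$ at every zero of $u$ in $\overline\Omega$.

For nonnegative weights, the first condition says that the time step is less than $1/3$.

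For $h=1/m$, let $A=-\Delta_h+aI$, where $\Delta_h$ is the standard central difference Laplacian. Let $b$ be the vector of nodal values of $B$, and let $x^*$ solve (1). We identify a vector with the step function that is constant on the cubes of side $h$ centered at the nodes. On the interval, this function is zero on the two half cells at the ends. We also allow $h=0$, meaning that $A=L$, $b=B$, $x^*=u$, and vectors are bounded measurable functions.

Constants $C,c>0$ may depend on the rule and on (4), but not on $h$ or on the iterate. On the interval, $L^{-1}$ and $A^{-1}$ are the periodic inverses applied to odd extensions of period two. Estimates for the periodic inverses therefore cover both domains.

## 3. Convergence Analysis

Assumption A holds throughout this section. For small $r$, let $U_r=\{|u|\le r\}$. On the interval, we remove from $U_r$ the two components containing the endpoints. Fix a small $r_0$ such that $\nabla u\ne0$ on $U=U_{r_0}$. Put $\theta=1/(d+1)$ and

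$$\|\phi\|_*=\inf\{\|F\|+\|\phi_0\|:\ \phi=\operatorname{div}F+\phi_0\ \text{as distributions}\}.$$

We write $v_r$ for the mollification of a function $v$ at scale $r$.

**Lemma 1.** *There is $c_0>0$ such that the following hold for small $r$.*

*(i) If $v\in C^1$, $\|\nabla v-\nabla u\|\le c_0$, and $\phi$ vanishes outside $U\cap\{|v|\le r\}$, then $\|\phi\|_*\le Cr\|\phi\|$.*

*(ii) The function $v=L^{-1}\phi$ satisfies*
$$\|v\|\le C\|\phi\|_*,\qquad r^{-1}\|v-v_r\|+\|\nabla v_r\|\le C\log(1/r)\|\phi\|_*.$$
*If $\phi$ is bounded, then $v\in C^1$, $\|\nabla v\|\le C\|\phi\|$ and $\|\nabla^2v_r\|\le C\log(1/r)\|\phi\|$.*

*(iii) If $F$ vanishes outside $U_r$, then $\|L^{-1}\operatorname{div}F\|\le Cr\log(1/r)\|F\|$.*

*(iv) Every grid vector $\phi$ satisfies $\|A^{-1}\phi-L^{-1}\phi\|\le Ch^\theta\|\phi\|$.*

*Proof.* (i) Cover $U$ by finitely many open boxes, on each of which $|\partial_iu|\ge2c_0$ for some $i$. By a partition of unity, assume that $\phi$ is supported in a fixed compact subset of one box. Each segment of this box in direction $i$ meets $\{|v|\le r\}$ in length at most $2r/c_0$. Hence the primitive $\Psi$ of $\phi$ in that direction is bounded by $Cr\|\phi\|$. For a cutoff $\chi$ in the box that equals one on the compact subset, $\phi=\partial_i(\chi\Psi)-\Psi\partial_i\chi$.

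(ii) The kernel $\Phi$ of $L^{-1}=\int_0^\infty e^{-at}e^{t\Delta}dt$ is integrable and satisfies the standard bounds $|\nabla\Phi(z)|\le C|z|^{1-d}$ and $|\nabla^2\Phi(z)|\le C|z|^{-d}$ for $z\ne0$. Splitting the integral at distance $2r$ from the origin gives
$$\|\nabla\Phi(\cdot+z)-\nabla\Phi\|_{L^1}\le Cr\log(1/r)\qquad(|z|\le r).$$
Thus $v$ has modulus of continuity $Cr\log(1/r)\|\phi\|_*$, and $\nabla v$ has modulus of continuity $Cr\log(1/r)\|\phi\|$. These give the bounds involving $v_r$. The other bounds follow from $\Phi,\nabla\Phi\in L^1$.

(iii) A ball of radius $s$ meets $U_r$ in measure at most $Cs^{d-1}\min(r,s)$. Summing over dyadic shells gives $\int_{U_r}|\nabla\Phi(z-z')|\,dz'\le Cr\log(1/r)$.

(iv) For integer frequencies $\xi\in(-m/2,m/2]^d$, the symbol $\lambda_h(\xi)=4h^{-2}\sum_i\sin^2(\pi h\xi_i)$ of $-\Delta_h$ satisfies
$$\lambda_h(\xi)\ge16|\xi|^2,\qquad \big|\lambda_h(\xi)-4\pi^2|\xi|^2\big|\le Ch|\xi|^3.$$
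Moving a point to its nearest node changes a Fourier mode by $O(h|\xi|)$. All other frequencies satisfy $1\le2h|\xi|$. So the kernels of $e^{t\Delta_h}$ and $e^{t\Delta}$ differ pointwise by at most
$$C\sum_{\xi\ne0}\big(h|\xi|+th|\xi|^3\big)e^{-16t|\xi|^2}\le Cht^{-(d+1)/2}.$$
Both kernels are probability densities. Their $L^1$ distance is therefore at most $C\min(1,ht^{-(d+1)/2})\le Ch^\theta t^{-1/2}$. Integration against $e^{-at}$ finishes the proof. $\square$

Consider one step $x\mapsto y\mapsto x^+$ of (2). Put $e=x-x^*$, $f=y-x^*$ and $e^+=x^+-x^*$. Then

$$(A-D)e^+=R,\qquad R=|x^*+e|-|x^*|-e\sum_jw_j\operatorname{sign}(x^*+\tau_je+t_jf).\tag{5}$$

Every estimate for $e^+$ that holds for all rules also applies to $f$, by taking the single node $t=0$.

**Lemma 2.** *The method is well defined, $\|x^*-u\|\le Ch^{1/2}$, and*

$$\|e^+\|\le\frac{W+1}{a-W}\|e\|,\qquad\|f\|\le\|e\|,\qquad\|Ae^+\|+\|Af\|\le C\|e\|,\tag{6}$$

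$$e^+=L^{-1}(R+De^+)+O(h^\theta\|R\|),\qquad\|e^+\|\le C\|L^{-1}R\|+Ch^\theta\|R\|.\tag{7}$$

*If $h$ and $\|Ae\|$ are sufficiently small, then $R$ vanishes outside $U_r$ with $r=C(\|e\|+h^\theta)$, and*

$$\|f\|+\|e^+\|\le C(\|e\|+h^\theta)\|e\|.\tag{8}$$

*Proof.* The maximum principle gives $\|A^{-1}\|,\|L^{-1}\|\le1/a$. Since $\|D\|\le W$, the inverse of $A-D$ exists and has norm at most $1/(a-W)$. Together with $|R|\le(W+1)|e|$, this proves (6). Lemma 1(iv), applied to $Ae^+=R+De^+$, gives the first part of (7). The second follows because $\|L^{-1}D\|\le W/a<1$.

By Taylor's formula, $A(x^*-u)=|x^*|-|u|+O(h^{1/2})$ at the nodes. Hence both $x^*-u$ and $A(x^*-u)$ are $O(h^{1/2})$ there, and $\|x^*-u\|\le Ch^{1/2}$.

Wherever $|x^*|>C\|e\|$, all the signs in (5) agree with that of $x^*$, so $R=0$. It remains to consider the ends of the interval. By the maximum principle, every vector $v$ satisfies $|v(z)|\le C\|Av\|z(1-z)$ at the nodes. Apply this to $x^*-u$, $e$ and $f$. Since $|u(z)|\ge cz(1-z)$ near the endpoints, all the signs agree there too.

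This proves the support statement. Now (8) follows from (7) and Lemma 1(i),(ii). $\square$

To go beyond (8), we need the shape of $R$. For real $s$ and $g$, define

$$\begin{aligned}
K(s,g)&=|s+g|-|s|-g\sum_jw_j\operatorname{sign}(s+\tau_jg),\\
P(s,g)&=\tfrac12\big((s+g)|s+g|-s|s|\big)-g\sum_jw_j|s+\tau_jg|,\\
Q(s,g)&=\tfrac16\big(|s+g|^3-|s|^3\big)-\tfrac g2\sum_jw_j(s+\tau_jg)|s+\tau_jg|.
\end{aligned}$$

These are rescaled forms of the classical Peano kernels of the rule. They are homogeneous of degrees $1,2,3$. Moreover, $P$ is locally Lipschitz, $Q$ is locally $C^{1,1}$, $Q_s=P$ and $P_s=K$. Direct expansion gives

$$K=0,\quad P=\alpha g^2\operatorname{sign}s,\quad Q=\big(\alpha sg^2+\tfrac12\beta g^3\big)\operatorname{sign}s\qquad(|s|>T|g|),\tag{9}$$

$$P(0,g)=(\alpha-2\gamma)g|g|,\qquad Q(0,g)=q|g|^3,\qquad q=\tfrac16-\tfrac12\sum_jw_j\tau_j|\tau_j|.\tag{10}$$

In Lemmas 3–5, $\|Ae\|$ is small as in Lemma 2, the number $\varepsilon>0$ is sufficiently small, and

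$$\|e\|\le\varepsilon,\qquad h^\theta\le\varepsilon^6,\qquad\ell=\log(1/\varepsilon).\tag{11}$$

For a function $g$, expressions such as $K(u,g)$ are formed on $U$ and extended by zero.

**Lemma 3.** *Suppose that $g\in C^1(\overline\Omega)$ satisfies*

$$\|g\|\le2\varepsilon,\qquad|e-g|\le\varepsilon^2+u^2,\tag{12}$$

*and $T\|\nabla g\|\le c_0$. Then $\|R-K(u,g)\|_*\le C\varepsilon^3$.*

*Proof.* Both $R$ and $K(u,g)$ vanish outside $U_{C\varepsilon}$. On that set, $x^*-u$, $e-g$ and $f$ are $O(\varepsilon^2)$. The $j$th sign in (5) therefore equals $\operatorname{sign}(u+\tau_jg)$ unless $|u+\tau_jg|\le C\varepsilon^2$. So $R-K(u,g)$ is the sum of an $O(\varepsilon^2)$ function on $U_{C\varepsilon}$ and of $O(\varepsilon)$ functions on the sets $U\cap\{|u+\tau_jg|\le C\varepsilon^2\}$. Apply Lemma 1(i) to each term. $\square$

Now let $\alpha=0$, and let $g$ be as in Lemma 3. We construct an explicit layer function that approximately inverts $L$ on $K(u,g)$. Fix a smooth cutoff $\chi$, supported in the interior of $U$ and equal to one on $U_{r_0/2}$. Put

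$$X=\frac{\nabla u}{|\nabla u|^2},\qquad\zeta=X\cdot\nabla g,\qquad\omega=\frac{\chi}{|\nabla u|^2},\qquad V=\omega\,Q(u,g).$$

Below, $K,P,Q$ and their partial derivatives are evaluated at $(u,g)$. By (9) and homogeneity, $P$ and $P_g$ vanish outside $U_{C\varepsilon}$, and

$$|K|+|P_g|+|Q_{gg}|\le C\varepsilon,\qquad|P|+|Q_g|\le C\varepsilon^2,\qquad|Q|\le C\varepsilon^3.\tag{13}$$

The zero sets of $u$, $u+g$ and $u+\tau_jg$ in $U$ have measure zero, so the chain rule holds almost everywhere. Since $X\cdot\nabla u=1$, it gives
$$\operatorname{div}(PX)=K+P_g\zeta+P\operatorname{div}X,\qquad\nabla V=PX+\omega Q_g\nabla g+Q\nabla\omega.$$
Combining these identities, we obtain

$$K+LV=aV-P\operatorname{div}X-P_g\zeta-\operatorname{div}\big(\omega Q_g\nabla g+Q\nabla\omega\big).\tag{14}$$

We first treat rules that are exact for quadratics.

**Lemma 4.** *If $\alpha=\beta=0$, then $\|e^+\|\le C\varepsilon^3\ell$.*

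*Proof.* Take $g=(L^{-1}Ae)_r$ with $r=\varepsilon^6$. By Lemma 1(ii),(iv), we have $\|e-g\|\le C\varepsilon^6$ and $\|\nabla^2g\|\le C\ell$. Landau's inequality $\|\nabla g\|^2\le C\|g\|\|\nabla^2g\|$ gives $\|\nabla g\|^2\le C\varepsilon\ell$. Thus Lemma 3 applies.

Since $\beta=0$, the function $Q$ and its derivatives also vanish outside $U_{C\varepsilon}$. Substitute
$$P_g\zeta=\operatorname{div}(Q_g\zeta X)-Q_{gg}\zeta^2-Q_g\operatorname{div}(\zeta X)$$
into (14). By (13), the result is $K+LV=\phi+\operatorname{div}F$, where $\phi$ and $F$ vanish outside $U_{C\varepsilon}$ and
$$\|\phi\|\le C\varepsilon^2\ell,\qquad\|F\|\le C\varepsilon^{5/2}\ell^{1/2}.$$
Lemma 1(i)–(iii) and $\|V\|\le C\varepsilon^3$ now give $\|L^{-1}K\|\le C\varepsilon^3\ell$. The claim follows from Lemma 3 and (7). $\square$

For $\beta\ne0$, which includes the trapezoidal rule, the conclusion of Lemma 4 is false (see Remark 2). We must also follow the slope of the error at the zero set. Call $e$ *$\varepsilon$-controlled* if $\|e\|\le\varepsilon$ and some $g\in C^1(\overline\Omega)$ satisfies (12) and $\|\nabla g\|\le\varepsilon^{p-2}$.

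**Lemma 5.** *Let $\alpha=0$ and $\beta\neq0$. There is $C_1\ge1$ such that, if $e$ is $\varepsilon$-controlled, then $e^+$ is $\varepsilon^+$-controlled with $\varepsilon^+=C_1\varepsilon^p\ell$.*

*Proof.* In (14), the terms $P\operatorname{div}X$ and $P_g\zeta$ are $O(\varepsilon^{p-1})$ and vanish outside $U_{C\varepsilon}$. The term $aV$ and the field under the last divergence are $O(\varepsilon^p)$. Lemma 1(i) and Lemma 3 therefore give $\|R+LV\|_*\le C\varepsilon^p$. By (7), $\|e^+\|\le C\varepsilon^p$.

Put $\psi=R+LV+De^+$, $v=L^{-1}\psi$ and $r=\varepsilon^6$. Then $\|\psi\|_*\le C\varepsilon^p$. From (7) and Lemma 1(ii),

$$e^+=-V+v_r+O(\varepsilon^7),\qquad\|v_r\|+\|\nabla v_r\|\le C\varepsilon^p\ell.\tag{15}$$

The remainder is at most $\varepsilon^6\le(\varepsilon^+)^2$.

Suppose that $\gamma\ne0$, so that $p(p-2)=2$. Take $g^+=-V+v_r$. Then $\|g^+\|\le C\varepsilon^p\ell$ and
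$$\|\nabla g^+\|\le C\varepsilon^2=C(\varepsilon^p)^{p-2}.$$
This proves the claim for large $C_1$.

Suppose that $\gamma=0$, so that $p=3$. Now $Q_s(0,g)=0$ by (10), and $|Q_{ss}|=|K|\le C\varepsilon$ for all $s$. Hence
$$\big|V-q\omega|g|^3\big|\le C\varepsilon u^2\le u^2.$$
Take $g^+=-q\omega|g|^3+v_r$. Then $\|g^+\|+\|\nabla g^+\|\le C\varepsilon^3\ell$, and (15) gives $|e^+-g^+|\le(\varepsilon^+)^2+u^2$. $\square$

We can now prove the main convergence result.

**Theorem 1.** *Let Assumption A hold, and let $p$ be given by (3). For all $\rho,N>0$ there are $k_0$ and $h_0>0$ such that*

$$\|x^{k_0+k}-x^*\|\le\max\{2^{-p^k},\,h^N\}\qquad(k\ge0)$$

*whenever $0\le h\le h_0$ and $\|x^0\|\le\rho$.*

*Proof.* For a small $\varepsilon_0$, define the decreasing sequence $\varepsilon_{k+1}=C_2\varepsilon_k^p\log(1/\varepsilon_k)$, where $C_2\ge1$ is a sufficiently large constant. The numbers $\lambda_k=\log(1/\varepsilon_k)$ satisfy $\lambda_{k+1}=p\lambda_k-\log(C_2\lambda_k)$. Thus $\lambda_k\le p^k\lambda_0$ and
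$$p^{-k}\lambda_k\ge\lambda_0-\sum_{j\ge0}p^{-j-1}\log(C_2p^j\lambda_0)\ge1$$
once $\varepsilon_0$ is small enough. So $\varepsilon_k\le2^{-p^k}$.

Write $e^k=x^k-x^*$. By (6), $\|e^k\|$ is nonincreasing, and both $\|e^k\|$ and $\|Ae^k\|$ tend to zero geometrically, uniformly in $h$ and $x^0$. The function $g=L^{-1}Ae^k$ satisfies $\|g\|+\|\nabla g\|+\|e^k-g\|\le C\|Ae^k\|$. After discarding a bounded number of iterations, we may therefore assume that $e^0$ is $\varepsilon_0$-controlled and that every $\|Ae^k\|$ is small as in Lemma 2.

Let $k_*\le\infty$ be the first index with $\varepsilon_{k_*}^6<h^\theta$. Induction gives $\|e^k\|\le\varepsilon_k$ for $k\le k_*$. The induction step is (8) if $\alpha\ne0$, Lemma 4 if $\alpha=\beta=0$, and Lemma 5 otherwise. In the last case we carry along the statement that $e^k$ is $\varepsilon_k$-controlled.

For $k\ge k_*$ and small $h$, (8) gives
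$$\|e^{k+1}\|\le Ch^{\theta/6}\|e^k\|\le h^{\theta/7}\|e^k\|.$$
So $\lceil7N/\theta\rceil$ further iterations bring the error below $h^N$. Including these iterations in $k_0$ proves the theorem. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 1, with $h>0$, at most $\log_p\log n+O(1)$ iterations give an error of at most $h^N$. If $\min_i|x_i^*|\ge h^N$, then at most $\log_p\log n+O(1)$ iterations give the exact solution.*

*Proof.* The first assertion follows from $n\asymp h^{-d}$. For the second, apply the first with $N+1$ in place of $N$. For small $h$ we then have $T\|e\|<\min_i|x_i^*|$, so $f=0$ and $R=0$ in (5). $\square$

**Remark 1.** The proofs use only that $b=B+O(h^{1/2})$ at the nodes. By Lemma 2, this property passes from one time step to the next. Theorem 1 therefore applies to any fixed step of the fully discrete scheme at which Assumption A holds. The constants depend on the time step.

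## 4. Examples

Table 1 lists the order of several rules.

**Table 1:** Orders given by (3).

| Rule | Nodes | Weights | $\alpha$ | $\beta$ | $\gamma$ | $p$ |
|---|---|---|---|---|---|---|
| Newton [1] | $0$ | $1$ | $-\frac12$ | $-\frac23$ | $0$ | $2$ |
| Trapezoidal [2] | $0,\frac12,1$ | $\frac14,\frac12,\frac14$ | $0$ | $-\frac1{24}$ | $0$ | $3$ |
| Simpson | $0,\frac12,1$ | $\frac16,\frac23,\frac16$ | $0$ | $0$ | $0$ | $3$ |
| Outer node, degree 1 | $0,2$ | $\frac34,\frac14$ | $0$ | $-\frac23$ | $\frac14$ | $1+\sqrt3$ |
| Outer node, degree 2 | $0,1,2$ | $\frac5{12},\frac23,-\frac1{12}$ | $0$ | $0$ | $-\frac1{12}$ | $3$ |

We now construct examples showing that (3) is sharp for every rule. They are one-dimensional, so we may take $\theta=1/2$. On the interval we work on $I=(0,1)$. On the torus we use even functions of the first coordinate. The iteration preserves this symmetry, and $L$ acts on such functions as the Neumann operator on $I=(0,\frac12)$.

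Fix $z_0\in I$ and $\kappa\ge1$, and use the coordinate $s=z-z_0$. Choose a smooth $u$, with the required boundary values or symmetry and with only simple zeros, such that
$$\operatorname{sign}u=\operatorname{sign}s\ \text{ on }I,\qquad u=s+\kappa s^2\ \text{ near }s=0.$$
Then $B=Lu-|u|$ satisfies Assumption A.

Let $G$ be the Green function of $L_*=L-\operatorname{sign}s$ on $I$. It does not depend on $\kappa$. It is Lipschitz, and the unit jump of its derivative on the diagonal gives

$$G(0,s)=G_0+G_1s-\tfrac12|s|+O(s^2),\qquad\partial_1G(0,s)=G_1+\tfrac12\operatorname{sign}s+O(|s|).\tag{16}$$

In the Dirichlet case, with $m_\pm=\sqrt{a\pm1}$,
$$G_0^{-1}=m_+\coth(m_+z_0)+m_-\coth\big(m_-(|I|-z_0)\big).$$
In the Neumann case, $\coth$ is replaced by $\tanh$. In both cases $G_0$ is a positive, nonconstant function of $z_0$.

For an error $e$, put
$$g=L^{-1}Ae,\qquad\xi=g(0),\qquad\eta=g'(0),\qquad\varepsilon=|\xi|,$$
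and define $g^+,\xi^+,\eta^+$ in the same way from $e^+$. Below, $o(\cdot)$ refers to $\|Ae\|\to0$ with $u$ fixed, uniformly in $h$. The symbol $C_0$ denotes constants independent of $\kappa$ and of the choice of $u$.

**Lemma 6.** *Let $\|Ae\|$ be sufficiently small, $\xi\neq0$ and $h^{1/2}\le\varepsilon^6$. Then*

$$\xi^+=2\alpha G_0\xi^2+o(\varepsilon^2).\tag{17}$$

*If $\alpha=0$, then*

$$\xi^+=(2\beta\kappa G_0+G_0^2-\beta G_1)\xi^3-q|\xi|^3-3\beta G_0\xi^2\eta+O(\varepsilon^2\eta^2)+o(\varepsilon^3),\tag{18}$$

$$\big|\eta^+-2\gamma\xi|\xi|\big|\le C_0\varepsilon^2(\kappa\varepsilon+|\eta|).\tag{19}$$

*Proof.* We have $\|g\|+\|g'\|+\|g''\|=o(1)$, while $e-g$ and $x^*-u$ are $O(\varepsilon^6)$. As in Lemma 2, the signs in (5) can disagree only in $U$. There $|u|\ge c|s|$ and $|e|\le\varepsilon+o(|s|)+O(\varepsilon^6)$.

It follows that the residual of the predictor vanishes for $|s|>2\varepsilon$ and is bounded by $4\varepsilon$. By (7), $\|f\|\le C_0\varepsilon^2$. In turn, $R$ and $D-\operatorname{sign}s$ vanish outside $J=\{|s|\le2T\varepsilon\}$, except that $D=0$ on the two Dirichlet half cells. On $J$,

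$$x^*=s+\kappa s^2+o(\varepsilon^2),\qquad e=\xi+\eta s+o(\varepsilon^2).\tag{20}$$

Thus $(x^*,e,f)$ differs from $(s,\xi,0)$ on $J$ by at most $\delta=C_0\varepsilon(\kappa\varepsilon+|\eta|)$. The difference $R-K(s,\xi)$ is at most $C_0\delta$, except on intervals of total length $C_0\delta$, where it is at most $C_0\varepsilon$. Hence

$$\|R-K(\cdot,\xi)\|_{L^1}\le C_0\varepsilon^2(\kappa\varepsilon+|\eta|).\tag{21}$$

By (5), $L_*g^+=R+E$, where
$$E=(D-\operatorname{sign}s)g^++D(e^+-g^+),\qquad\|E\|_{L^1}\le C\varepsilon\|g^+\|+C\varepsilon^6.$$
By (9), $\int K(s,\xi)\,ds=2\alpha\xi^2$. Applying $L_*^{-1}$ and using (21), we obtain
$$g^+=2\alpha\xi^2G(\cdot,0)+o(\varepsilon^2)$$
uniformly on $I$. This proves (17). The same formula for the single node $t=0$, where $\alpha=-\frac12$, gives $f=-G_0\xi^2+o(\varepsilon^2)$ on $J$.

Now let $\alpha=0$. Then $\|g^+\|=o(\varepsilon^2)$, so $\|E\|_{L^1}=o(\varepsilon^3)$. We compute $\int R$ to third order. Let $|\tau|\le T$ and let $t$ be bounded. By (20), the function $x^*+\tau e+tf$ differs on $J$ by $o(\varepsilon^2)$ from a quadratic polynomial with slope $1+o(1)$. The root of this polynomial in $J$ is
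$$s_*=-\tau\xi+\tau^2\xi\eta+(tG_0-\kappa\tau^2)\xi^2+O(\varepsilon\eta^2)+o(\varepsilon^2).$$
So its sign is that of $s-s_*$ outside a set of length $o(\varepsilon^2)$, and
$$\begin{aligned}
M(\tau,t)&:=\int_Je\,\big(\operatorname{sign}(x^*+\tau e+tf)-\operatorname{sign}s\big)\,ds=-2\xi s_*-\eta s_*^2+o(\varepsilon^3)\\
&=2\tau\xi^2+\tau^2\xi^2(2\kappa\xi-3\eta)-2tG_0\xi^3+O(\varepsilon^2\eta^2)+o(\varepsilon^3).
\end{aligned}$$
Since $|x^*+e|-|x^*|=e\int_0^1\operatorname{sign}(x^*+\tau e)\,d\tau$ and $\sum w_jt_j=\frac12$, we get
$$\begin{aligned}
\int R\,ds&=\int_0^1M(\tau,0)\,d\tau-\sum_jw_jM(\tau_j,t_j)\\
&=\beta\xi^2(2\kappa\xi-3\eta)+G_0\xi^3+O(\varepsilon^2\eta^2)+o(\varepsilon^3).
\end{aligned}$$
For $K=K(s,\xi)$, integration by parts with (9) and (10) gives
$$\int K\,ds=0,\quad\int K\operatorname{sign}s\,ds=4\gamma\xi|\xi|,\quad\int sK\,ds=-\beta\xi^3,\quad\int|s|K\,ds=2q|\xi|^3.$$
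By (16) and (21),
$$\xi^+=\int G(0,s)(R+E)\,ds=G_0\int R\,ds+\int\big(G_1s-\tfrac12|s|\big)K\,ds+o(\varepsilon^3),$$
which is (18). Similarly, in $\eta^+=\int\partial_1G(0,s)(R+E)\,ds$ we replace $R$ by $K$ using (21), and then insert (16). This gives (19). $\square$

**Theorem 2.** *Fix any rule, any $a>2W+1$, and either the interval or a torus of any dimension. There are a function $B$ satisfying Assumption A, a smooth function whose nodal values are taken as $x^0$, and an integer $k_1$ such that*

$$\|x^k-x^*\|\ge2^{-p^{k+k_1}}\qquad\text{whenever }k\ge0\text{ and }0\le h\le2^{-p^{k+k_1}}.$$

*In particular, this problem needs $\log_p\log n-O(1)$ iterations to reach the error $h^N$, for each fixed $N>0$.*

*Proof.* In each of four cases we choose $z_0$ and $\kappa$, and a condition on $(\xi,\eta)$ that is preserved while Lemma 6 applies and $\|Ae\|$ is small enough. Unless stated otherwise, $z_0$ is arbitrary and $\kappa=1$.

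*Case 1: $\alpha\ne0$.* No condition is needed. By (17), $|\xi^+|\ge c\xi^2$.

*Case 2: $\alpha=0$ and $\beta\gamma\ne0$.* Impose $|\xi|\le c_1|\eta|$, with $c_1$ so small that the term $-3\beta G_0\xi^2\eta$ dominates (18). Then (18) and (19) give

$$|\xi^+|\asymp\xi^2|\eta|,\qquad|\eta^+|\asymp\xi^2.\tag{22}$$

The condition is preserved because $|\xi^+/\eta^+|\le C|\eta|=o(1)$.

*Case 3: $\alpha=\beta=0$.* Choose $z_0$ with $G_0^2\ne|q|$, and impose $|\eta|\le|\xi|^{3/5}$. By (18), $\xi^+=G_0^2\xi^3-q|\xi|^3+o(\varepsilon^3)$, so $|\xi^+|\ge c|\xi|^3$. By (19), $|\eta^+|\le C\xi^2\le|\xi^+|^{3/5}$.

*Case 4: $\alpha=\gamma=0$ and $\beta\ne0$.* Impose $|\eta|\le\sqrt\kappa\,|\xi|$. If $\kappa$ is chosen large enough, (18) and (19) give
$$|\xi^+|\ge|\beta|G_0\kappa|\xi|^3,\qquad|\eta^+|\le2C_0\kappa|\xi|^3\le\sqrt\kappa\,|\xi^+|.$$

Take $\varphi\in C_c^\infty(I)$ with $\varphi=1$ at $s=0$. Let its slope there be $2/c_1$ in Case 2 and zero otherwise. Let $x^0$ consist of the nodal values of $u+\nu\varphi$, with $\nu>0$ small and fixed. The consistency estimate in Lemma 2 gives $Ae^0=\nu L\varphi+O(h^{1/2})$. For small $h$, the pair $(\xi_0,\eta_0)$ therefore satisfies the required condition, and $\xi_0\ge\nu/2$. By (6), $\|Ae^k\|\le C\nu$ for all $k$.

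In Cases 1, 3 and 4, we have $|\xi_{k+1}|\ge c|\xi_k|^p$. In Case 2, (22) gives $|\xi_{k+1}|\ge c\,\xi_k^2\xi_{k-1}^2$ for $k\ge1$. After taking logarithms, the characteristic equation is $p^2=2p+2$, whose positive root is $1+\sqrt3$.

Hence there is $M_0\ge1$, independent of $h$, such that $|\xi_k|\ge2^{-M_0p^k}$ if Lemma 6 applied at all earlier steps. By induction, this is so when $h$ is small and $h\le2^{-12M_0p^k}$. In that range,
$$\|e^k\|\ge|\xi_k|-Ch^{1/2}\ge\tfrac12|\xi_k|.$$
Taking $k_1$ large proves the stated inequality. The last assertion follows by considering those $k$ with $2^{-p^{k+k_1}}>\max(h,h^N)$. $\square$

**Remark 2.** For the trapezoidal rule, order three does not come from a one-step cubic bound in the supremum norm. Take $h=0$ and $e=\nu\sigma^2\varphi(s/\sigma)$, where $\varphi$ is smooth and compactly supported, $\varphi(0)=\varphi'(0)=1$, and $\nu$ is small and fixed. Then $\|Ae\|\le C\nu$, $\xi=\nu\sigma^2$ and $\eta=\nu\sigma$. As $\sigma\to0$, (18) gives $\|e^+\|\ge c\|e\|^{5/2}$. The order is three only because the iteration itself keeps the slope small, as Lemma 5 shows.

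## 5. Conclusion

Under Assumption A, the mesh-uniform worst-case R-order of the method (2) is exactly the number $p$ in (3). The trapezoidal corrector of [2] does raise the order from two to three, and so does every rule with nodes in $[0,1]$ that is exact for linear functions. Additional nodes cannot raise it further. Nodes beyond the predictor can lower it to $1+\sqrt3$, an effect that is absent for smooth equations.

The result also settles the comparison of costs in this setting. If each iteration of (2) is charged two linear solves, every rule needs at least $2\log_3\log n-O(1)$ solves in the worst case to reach the error $h^N$. The predictor alone needs at most $\log_2\log n+O(1)$ solves, which is asymptotically fewer. Zero sets with singular points, and time steps that shrink with the mesh, are not covered here.
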